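# On the Existence of Exact Conic Formulations of the Capacity Region of the Discrete MAC

Claude

*Autonomous unpublished manuscript*

***Abstract*—The capacity region of the discrete memoryless multiple-access channel (DMAC) is a convex set described by a non-convex program. Dropping a rank-one constraint makes the program convex, but in general yields only an outer bound. We ask whether some other convex program describes the region exactly. We allow any finite system of linear matrix inequalities and relative entropy inequalities, with any number of auxiliary variables and arbitrary real coefficients.**

**The answer depends on the number of users. For two users and $|\mathcal Y|\ge 3(|\mathcal X_1|+|\mathcal X_2|-1)$, almost every channel has such a description. We construct relaxations that become exact after a finite refinement, and whose optimal solutions then have rank one. No bound on their size is claimed. Exceptions exist: we give a two-user channel with binary inputs and four outputs that has no such description of any size. For $K\ge3$ binary-input users and $|\mathcal Y|\ge 27\cdot2^{K-3}$, the channels with no such description contain a nonempty open set. The negative results use no complexity assumption.**

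***Index Terms*—Multiple-access channel (MAC), capacity region, conic optimization, relative entropy, finite convergence.**

## I. Introduction

The capacity of a single-user discrete memoryless channel is the value of a convex program. The capacity region of the DMAC also has a single-letter description [1], [2], but the independence of the inputs makes that description non-convex. Calvo, Palomar, Fonollosa, and Vidal [3] located the non-convexity in a rank-one constraint on the joint input distribution. They removed this constraint to obtain a convex outer bound and marginalized its solution to obtain an inner bound. They also gave conditions under which the bounds are tight.

Later work confirmed that the difficulty is real. The Kuhn–Tucker conditions are not sufficient even for the sum-capacity [4]. Deciding achievability to inverse-polynomial precision is NP-hard [5]. The relaxation of [3] can be arbitrarily loose, as shown in [6], where search methods with a prescribed additive error are developed. The need for tight convex outer bounds is raised in [5], and lift-and-project bounds for the one-shot problem are suggested in [7].

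These works leave open whether the non-convexity belongs to the capacity region or only to the way it has been written. NP-hardness concerns growing alphabets and says nothing about a given channel. A different choice of auxiliary variables might still turn the capacity region of that channel into a convex program.

We study this question for programs built from linear matrix inequalities and relative entropy inequalities, and we call a set *representable* if it is the projection of the feasible set of such a program. This class contains linear, second-order cone, semidefinite, and geometric programs [8]. It also contains the single-user capacity problem and the relaxation of [3]. Our results are the following.

- For two users and $|\mathcal Y|\ge3(|\mathcal X_1|+|\mathcal X_2|-1)$, the capacity region of almost every channel is representable, and the representation returns capacity-achieving input distributions (Theorem 1).
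- There is a two-user binary-input channel, with transition probabilities $0$, $1/2$, and $1$, whose capacity region is not representable (Theorem 2).
- For $K\ge3$ binary-input users and $|\mathcal Y|\ge27\cdot2^{K-3}$, representability fails on a nonempty open set of channels (Theorem 3).

One phenomenon explains all three. In our examples, the obstruction is a *critical point*: a choice of user weights at which the weighted sum rate has a maximum with singular Hessian. As in the cusp catastrophe [9], reaching such a point normally requires tuning two parameters. Two users have only one free weight, while three users have two.

The construction borrows several ideas. Convexification by a quadratic term is used in [10], and semidefinite constraints are combined with products of bound constraints in [11]. Gluing local representations is due to Helton and Nie [12]. The closest analogue of Theorem 1 is Nie's generic finite convergence theorem for polynomial optimization [13]. Here the objective is not semialgebraic, exactness is needed for all weights at once, and only the channel may be perturbed.

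For the negative results, the closest work is by Scheiderer [14], [15], who studies lifts of semialgebraic sets over real closed fields, and by Saunderson [16], who uses chains of faces. These obstructions do not cover a planar capacity region. Indeed, every closed convex semialgebraic subset of the plane is representable [15]. We start from the factorization of a lift by its dual certificates [17] and apply a theorem of Ax [18].

Section II states the problem. Section III constructs the relaxation and shows when it is exact. Section IV gives a necessary condition for representability and channels that violate it. Section V concludes, and the longer proofs are in the appendices.

## II. The Capacity Region and Its Conic Formulations

### A. The Problem of the Capacity Region

Let $W(y|x_1,\dots,x_K)$ be a DMAC with $|\mathcal X_k|\ge2$ for all $k$. We call $W$ *positive* if all its entries are positive. Rates are in nats.

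Stack the $K$ input distributions into a vector $z\in\mathbb R^n$, where $n=\sum_k|\mathcal X_k|$. Then $z$ ranges over a product of simplices $\Delta$. Its tangent space is $\mathcal T=\{v:\mathbf 1_k^Tv=0\ \forall k\}$, where $\mathbf 1_k$ indicates the letters of user $k$.

For a nonempty set $S$ of users, let $R_S=\sum_{k\in S}R_k$ and $I_S(z)=I(X_S;Y|X_{S^c})$, with independent inputs. The capacity region is

$$\mathcal C=\operatorname{conv}\bigcup_{z\in\Delta}\{R\ge0:\ R_S\le I_S(z)\ \ \forall S\}.\tag{1}$$

The entropy $H(Y|X_1\dots X_K)$ is a polynomial in $z$. Every $H(Y|X_{S^c})$ is a sum, over $x_{S^c}$, of terms

$$-w(z)\sum_yQ_y(z)\ln Q_y(z).\tag{2}$$

Here $w$ is the probability of $x_{S^c}$, and $Q$ is the output distribution given $x_{S^c}$. Both are multilinear with nonnegative coefficients. If $W$ is positive, each $I_S$ is therefore analytic on a neighborhood of $\Delta$.

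For weights $\theta\ge0$, put $c_S(\theta)=(\min_{k\in S}\theta_k-\max_{k\notin S}\theta_k)^+$, with an empty maximum equal to zero. Then $\theta^TR=\sum_Sc_S(\theta)R_S$. The sets in the union (1) are polymatroids [19], so

$$V(\theta)\triangleq\max_{R\in\mathcal C}\theta^TR=\max_{z\in\Delta}F_\theta(z),\qquad F_\theta\triangleq\sum_Sc_S(\theta)I_S.\tag{3}$$

If $\theta_1\le\dots\le\theta_K$, then $F_\theta=\theta^Tr$, where $r_k(z)=I(X_k;Y|X_1\dots X_{k-1})$ and $r(z)\in\mathcal C$.

### B. Representable Sets

The relative entropy cone is

$$\mathcal E=\operatorname{cl}\{(a,b,c):a,b>0,\ a\ln(a/b)\le c\}.$$

*Definition 1:* A set is *representable* if it equals $\pi(\mathcal A\cap\mathcal K)$, where $\pi$ is a linear map, $\mathcal A$ is an affine subspace, and $\mathcal K$ is a finite product of positive semidefinite cones and copies of $\mathcal E$. A concave function is representable on a set if its hypograph over that set is representable.

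The data $\pi$, $\mathcal A$, and $\mathcal K$ may depend on the channel in any way. We use three known facts.

**(F1)** Representability is preserved by products, intersections, and affine images and preimages. By homogenization, it is also preserved by convex hulls of finitely many compact sets, and by perspectives of functions on compact intervals [20], [12]. In particular, sums, minima, and attained partial maxima of representable functions are representable.

**(F2)** Every closed convex semialgebraic subset of $\mathbb R^2$ is second-order cone representable [15]. Hence every continuous concave semialgebraic function on a compact interval is representable.

**(F3)** Call a set *definable* if it is described by a first-order formula in $+,\times,<,\exp$ and real constants. These sets form an o-minimal structure [21], with the following consequences [22].

- A definable family of nonempty sets has a definable selection.
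- A definable function on an open set is $C^2$ on a dense open subset.
- Dimension obeys the usual rules for fibers and images. A definable set with empty interior has a closure of measure zero.
- The germs at $0^+$ of definable functions of one variable form an ordered field $\mathbb F$. It is closed under differentiation, exponentials, and logarithms of positive elements. Every germ is eventually monotone and so has a limit in $[-\infty,\infty]$.

## III. A Relaxation Method with Finite Convergence

### A. The Relaxation

Let $W$ be positive. An *$\epsilon$-cover* is a finite family of boxes $B=\prod_i[l_i,u_i]\subseteq[0,1]^n$ that covers $\Delta$. Each box has sides at most $\epsilon$ and a marked point $z_B\in B\cap\Delta$. For each box, consider the following constraints on $R\ge0$, $z$, and a symmetric matrix $Z$:

$$R_S\le I_S(z)+\tfrac12\big\langle\nabla^2I_S(z_B)+\epsilon\mathbf I,\ Z-zz^T\big\rangle\qquad\forall S,\tag{4}$$

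$$z\in B\cap\Delta,\qquad Z\succeq zz^T,\qquad Z\mathbf 1_k=z\quad\forall k,\tag{5}$$

$$Z_{ii}\le(l_i+u_i)z_i-l_iu_i\qquad\forall i.\tag{6}$$

Let $\mathcal R_\epsilon$ be the convex hull of the rates that are feasible for some box. Taking $Z=zz^T$ shows that $\mathcal C\subseteq\mathcal R_\epsilon$.

For two users, the off-diagonal block of $Z$ plays the role of the joint probability matrix in [3], and $z$ lists its marginals. The new feature is that (4) prices a departure from rank one by the Hessian of the mutual information.

*Proposition 1:* If $W$ is positive, then for every $\epsilon>0$ there is an $\epsilon$-cover for which each system (4)–(6) defines a representable set. For such a cover, $\mathcal R_\epsilon$ is representable.

*Proof:* See Appendix A. ∎

The construction uses only local expansions of the functions $I_S$. It needs no knowledge of the optimal inputs.

### B. Exactness

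Let $z$ maximize $F_\theta$. For each user, the derivatives $\partial F_\theta/\partial z_i$ take a common value on the letters in use and are no larger on the other letters. Call a letter *slack* if its derivative is strictly smaller.

*Definition 2:* A positive channel is *regular* if, for every nonzero $\theta\ge0$ and every maximizer $z$ of $F_\theta$, the Hessian $\nabla^2F_\theta(z)$ is negative definite on

$$T=\{v\in\mathcal T:\ v_i=0\text{ for all slack }i\}.$$

A regular channel may have several global maxima, as well as local maxima that are not global.

*Proposition 2:* Let $W$ be a regular channel with any number of users. There is $\epsilon_0>0$ such that $\mathcal R_\epsilon=\mathcal C$ for every $\epsilon$-cover with $\epsilon\le\epsilon_0$. Moreover, if a solution of (4)–(6) for such a cover has $\theta^TR=V(\theta)$ for some nonzero $\theta\ge0$, then $Z=zz^T$ and $z$ maximizes $F_\theta$.

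*Proof:* See Appendix B. ∎

*Theorem 1:* Let $K=2$ and $|\mathcal Y|\ge3(|\mathcal X_1|+|\mathcal X_2|-1)$. All channels outside a closed set of Lebesgue measure zero are regular. Their capacity regions are therefore representable, and equal $\mathcal R_\epsilon$ for all sufficiently small $\epsilon$.

*Proof:* Regularity is proved in Appendix C. The rest follows from Propositions 1 and 2. ∎

*Remark 1:* Unused output letters can be added to any channel. Thus every two-user DMAC is a limit of channels, with the same inputs and a fixed output alphabet, whose capacity regions are representable.

## IV. Channels Without a Conic Formulation

### A. Analytical Results

In this section $W$ may have zero entries. Call $z^\star$ *identifiable* if all its entries are positive and the derivative of $z\mapsto P_Y$ at $z^\star$ is injective on $\mathcal T$.

The next result limits how fast an optimal input can move when the capacity region is representable.

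*Proposition 3:* Suppose that $\mathcal C$ is representable. Let $0<\theta_1^\star<\dots<\theta_K^\star$, and let $z^\star$ be an identifiable maximizer of $F_{\theta^\star}$. There is $c>0$ such that

$$\|\theta-\theta^\star\|\,\|r(z)-r(z^\star)\|\ge c\,\|z-z^\star\|^3\tag{7}$$

whenever $(\theta,z)$ is close enough to $(\theta^\star,z^\star)$ and $z$ maximizes $F_\theta$.

*Proof:* See Appendix D. ∎

*Corollary 1:* Let $0<\theta_1^\star<\dots<\theta_K^\star$, and suppose that $F_{\theta^\star}$ has a unique maximizer $z^\star$, which is identifiable. Let $v\in\mathcal T$ satisfy $D^2F_{\theta^\star}(v,v)=0$, with all derivatives taken at $z^\star$. Then $\mathcal C$ is not representable if either

1. $Dr(v)\ne0$, or
2. $Dr$ vanishes on $\mathcal T$ and $D^2r(v,v)\ne0$.

*Proof:* Let $j\in\{1,2\}$ be the case that holds, and let $e\ne0$ be the $j$th derivative of $r$ along $v$. Maximality forces the cubic term along $v$ to vanish, so $F_{\theta^\star}(z^\star+sv)=F_{\theta^\star}(z^\star)-O(s^4)$.

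For small $\delta>0$, let $z$ maximize $F_\theta$ with $\theta=\theta^\star+\delta e$, and put $t=\|z-z^\star\|$. By uniqueness, $t\to0$ as $\delta\to0$. For small $s>0$,

$$\delta\,e^T(r(z)-r(z^\star))\ge F_\theta(z)-F_\theta(z^\star)\ge F_\theta(z^\star+sv)-F_\theta(z^\star)\ge c_1\delta s^j-c_2s^4,$$

with constants $c_1,c_2>0$. Taking $s$ to be a small multiple of $\delta^{1/(4-j)}$ gives $\|r(z)-r(z^\star)\|\ge c_3\delta^{j/(4-j)}$ with $c_3>0$.

In both cases $\|r(z)-r(z^\star)\|=O(t^j)$. Hence $t>0$ and $\delta=O(t^{4-j})$. The left side of (7) is then $O(t^4)$, so (7) fails. ∎

### B. Applications

Consider two binary users. The receiver observes $X_1$ and a second bit, which equals $X_1$ or $X_2$ according to a hidden fair coin. With input pairs as rows and output pairs as columns, both in natural order,

$$W=\begin{bmatrix}1&0&0&0\\ 1/2&1/2&0&0\\ 0&0&1/2&1/2\\ 0&0&0&1\end{bmatrix}.\tag{8}$$

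*Theorem 2:* The capacity region of the channel (8) is not representable.

*Proof:* See Appendix E. ∎

The critical point of (8) lies at $\theta_1/\theta_2=\frac3{16}\ln^2\frac43$, where uniform inputs cease to be optimal. It relies on the symmetry of the channel. With a third user, no symmetry is needed.

*Theorem 3:* Let $K\ge3$, let all inputs be binary, and let $|\mathcal Y|\ge27\cdot2^{K-3}$. There is a nonempty open set of positive channels whose capacity regions are not representable.

*Proof:* See Appendix F. ∎

Noise is not needed either, as the next example shows.

*Example - A deterministic channel:* Let $X_1\in\{0,1\}$ and $X_2\in\{0,1,2,3\}$. The output consists of $X_1$ and the sum $X_1+X_2$ clipped to $[1,3]$. Put $p=\Pr(X_1=1)=(1+m)/2$ and $J=\frac12\ln2$. Then $r_1=h(p)$, where $h$ is the binary entropy.

The best input for user 2 is uniform within $\{0,1\}$ and within $\{2,3\}$. It gives

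$$r_2=\max_a\big[h(a)+(pa+(1-p)(1-a))\ln2\big]=\ln\big(2\sqrt2\cosh Jm\big).$$

The function $\vartheta(m)=J\tanh(Jm)/\operatorname{artanh}m$ is even and decreases on $(0,1)$ from $\vartheta(0)=J^2$. Differentiating $\theta_1r_1+r_2$ therefore shows that $m$ is optimal for $\theta=(\vartheta(m),1)$.

The optimal input at $m=0$ is identifiable. As $m\to0$, the weights and the rates each move by $O(m^2)$, while the input moves by at least $|m|/2$. This violates (7), so $\mathcal C$ is not representable.

## V. Conclusions

For two users and a large enough output alphabet, the non-convexity of the capacity problem can almost always be removed by finitely many semidefinite and relative entropy constraints. The resulting programs return optimal inputs by marginalization. At the critical points of Corollary 1, no program of this kind is exact. Such points occur for a two-user binary-input channel, and on an open set of channels from three users on.

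We have not bounded the $\epsilon_0$ of Proposition 2, and the number of boxes grows exponentially with the number of input letters. We also do not know whether Theorem 1 holds for smaller output alphabets.

## Appendix A: Proof of Proposition 1

*Lemma 1:* Let $\Phi$ be a representable concave function of $k$ variables, and let $g$ map a convex set $B$ into its domain. Suppose that each $\pm g_i-M\|z\|^2$ is representable on $B$. Suppose also that $\Phi$ has, at every $g(z)$, a supergradient with entries of size at most $\delta$. Then $\Phi(g(z))-k\delta M\|z\|^2$ is representable on $B$.

*Proof:* We have $\Phi(x)-\delta\|x-g(z)\|_1\le\Phi(g(z))$, with equality at $x=g(z)$. The function in question therefore equals

$$\max_x\Big\{\Phi(x)+\delta\sum_i\min\big(g_i(z)-x_i-M\|z\|^2,\ x_i-g_i(z)-M\|z\|^2\big)\Big\},$$

and (F1) applies. ∎

*Lemma 2:* Let $G$ be a polynomial plus finitely many terms $-wQ\ln Q$, where $w$ and $Q$ are polynomials with $w\ge0$ and $Q>0$ on $\Delta$. If $z_0\in\Delta$ and $\nabla^2G(z_0)\prec0$, then $G$ is representable on $B\cap\Delta$ for some box $B$ centered at $z_0$.

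*Proof:* *Step 1: polynomials.* Suppose first that $G$ is a polynomial. Powers of linear forms span the homogeneous polynomials of each degree. So $G$ is its quadratic Taylor polynomial at $z_0$ plus terms $c\,\ell^d$, with $d\ge3$ and $\ell$ linear in $z-z_0$.

For $\gamma>0$, each $c\,\ell^d-\gamma\ell^2$ is concave near $\ell=0$, and so is representable there by (F2). For small $\gamma$, what remains of $G$ is a concave quadratic, which is representable.

*Step 2: one logarithm.* Fix $x_0>0$ and $\gamma>0$. Let $P$ be the quadratic Taylor polynomial of $-x\ln x$ at $x_0$. We show that

$$\varphi(x)=-x\ln x-P(x)-\gamma(x-x_0)^2$$

is representable near $x_0$. After rescaling $x$ and $\gamma$, we may take $x_0=1$.

Choose an integer $N>1/\gamma$, and set $b(x)=x^{1-1/N}$ and $\Phi(x,b)=N(x\ln(b/x)-b+x)$. Then

$$\varphi(x)=\Big[\Phi(x,b(x))-\tfrac\gamma2(x-1)^2\Big]+\Big[N(b(x)-x)-P(x)-\tfrac\gamma2(x-1)^2\Big].$$

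The second bracket is semialgebraic, with second derivative $1/N-\gamma<0$ at $x=1$. Hence (F2) applies to it.

For the first bracket, $\Phi$ is representable and its gradient vanishes at $(1,1)$. By (F2), the functions $\pm b(x)-Mx^2$ are representable near $1$ for a fixed $M$. Lemma 1 thus applies with $\delta$ as small as we wish, once the interval is small enough. This makes the first bracket representable.

*Step 3: the general case.* For a term $-wQ\ln Q$, take $\varphi$ as in Step 2 with $x_0=Q(z_0)$. Then $w\varphi(Q)$ differs from that term by a polynomial.

The function $w\varphi(Q)$ is the perspective of $\varphi$ evaluated at $(w,wQ)$. At that point the perspective has the supergradient $(\varphi(Q)-Q\varphi'(Q),\varphi'(Q))$, also when $w=0$. This supergradient tends to zero as $z\to z_0$. By Step 1 and Lemma 1, the function $w\varphi(Q)-\gamma\|z\|^2$ is representable near $z_0$. Its Hessian at $z_0$ is $-2\gamma(w\nabla Q\nabla Q^T+\mathbf I)$.

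Subtract these functions from $G$, one for each term. The remainder is a polynomial whose Hessian at $z_0$ is $\nabla^2G(z_0)+O(\gamma)$. For small $\gamma$, Step 1 applies to it. ∎

The right side of (4) is a linear function of $Z$ plus a function of $z$ of the form in Lemma 2. The latter has Hessian $-\epsilon\mathbf I$ at $z_B$. So every point of $\Delta$ is the center of a box, with sides at most $\epsilon$, on which (4) is representable for all $S$.

Choose finitely many of these boxes that cover $\Delta$, and intersect them with $[0,1]^n$. The constraints (5)–(6) are linear matrix inequalities, and each feasible set is compact. The claim follows from (F1). □

## Appendix B: Proof of Proposition 2

Normalize $\max_k\theta_k=1$, so that $\sum_Sc_S(\theta)=1$. Put $\Sigma=Z-zz^T$. By (5), $\Sigma\succeq0$ and its range lies in $\mathcal T$. By (6),

$$\Sigma_{ii}\le(z_i-l_i)(u_i-z_i)\le\epsilon z_i.\tag{9}$$

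Summing (4) with the weights $c_S(\theta)$ gives

$$\theta^TR\le F_\theta(z)+\tfrac12\langle\nabla^2F_\theta(z_B)+\epsilon\mathbf I,\Sigma\rangle.\tag{10}$$

We claim that, for small $\epsilon$ and all $\theta$, the condition $\Sigma\ne0$ implies $\theta^TR<V(\theta)$.

Otherwise there is a sequence of feasible points with $\epsilon\to0$, $\Sigma\ne0$, and $\theta^TR\ge V(\theta)$. Pass to a subsequence along which $(\theta,z)\to(\theta^\star,z^\star)$. By (9), $\Sigma\to0$. By (10), $z^\star$ maximizes $F_{\theta^\star}$. Let $L$ be its set of slack letters, and put $\sigma=\sum_{i\in L}z_i$, which tends to zero.

Move the mass that $z$ gives to each slack letter onto a letter of the same user that $z^\star$ uses. Far enough along the sequence, this raises $F_\theta$ by at least $c\sigma$, for a fixed $c>0$. Hence

$$F_\theta(z)\le V(\theta)-c\sigma.$$

By regularity, there is $M>0$ such that the form $v^T\nabla^2F_{\theta^\star}(z^\star)v-M\sum_{i\in L}v_i^2$ is negative definite on $\mathcal T$. Far enough along the sequence, the same holds with $\nabla^2F_\theta(z_B)+\epsilon\mathbf I$ in place of the limiting Hessian. Since $\Sigma\ne0$,

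$$\langle\nabla^2F_\theta(z_B)+\epsilon\mathbf I,\Sigma\rangle<M\sum_{i\in L}\Sigma_{ii}\le M\epsilon\sigma.$$

Now (10) gives $\theta^TR<V(\theta)$ once $M\epsilon\le2c$. This contradiction proves the claim.

If $\Sigma=0$, then (10) gives $\theta^TR\le F_\theta(z)\le V(\theta)$. So every $R\in\mathcal R_\epsilon$ is nonnegative and satisfies $\theta^TR\le V(\theta)$ for all $\theta\ge0$. Hence $R\in\mathcal C$. For a solution of (4)–(6), equality requires $\Sigma=0$ and $F_\theta(z)=V(\theta)$. □

## Appendix C: Proof of Theorem 1

Write $z=(p,q)$ and $d=\dim\mathcal T=|\mathcal X_1|+|\mathcal X_2|-2$. The hypothesis reads $|\mathcal Y|\ge3d+3$.

The channels that are not regular form a definable set. By (F3), it suffices to show that this set has empty interior. Suppose that it contains a nonempty open set $\mathcal O$. After shrinking $\mathcal O$, and exchanging the users if necessary, we may assume the following.

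- Every $W\in\mathcal O$ is positive and has distinct rows. In particular, the maximum in (3) is positive for nonzero weights.
- Regularity fails at weights $(\tau(W),1)$, with $0\le\tau\le1$, and at a maximizer $z(W)$. Both are definable $C^1$ functions.
- The sets of used letters and of slack letters are constant on $\mathcal O$.
- Either $\tau\equiv0$, or $\tau>0$ throughout $\mathcal O$.

The objective is

$$F=\tau H(Y)+(1-\tau)H(Y|X_1)-H(Y|X_1X_2).$$

*Step 1: failure of regularity imposes two conditions.* Let $T$ be as in Definition 2, and let $T_0\subseteq T$ consist of the vectors supported on used letters. Write $\mathsf H=D^2F(z)$.

A variation $\dot W$ induces variations $\dot\tau$ and $\dot z\in T_0$. Let $\dot F=\dot\tau\,\partial_\tau F+\partial_WF\cdot\dot W$, regarded as a function of the input. Since $DF(z)$ vanishes on $T$ throughout $\mathcal O$,

$$\mathsf H(\dot z,u)+D_u\dot F=0\qquad\forall u\in T.\tag{11}$$

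Here and below, derivatives are evaluated at $z$. Let $\mathcal N=\{u\in T:\mathsf H(u,T_0)=0\}$. By (11), $D_u\dot F=0$ for all $u\in\mathcal N$. We may assume that $\dim\mathcal N$ is constant on $\mathcal O$.

If $\dim\mathcal N\ge2$, we have two independent first-order operators that annihilate every $\dot F$.

Suppose instead that $\dim\mathcal N\le1$. Since $\dim\mathcal N\ge\dim T-\dim T_0$, at most one letter is neither used nor slack. For every $u\in T$, either $u$ or $-u$ is then a feasible direction. So $\mathsf H\preceq0$ on $T$.

Failure of regularity now gives a nonzero $v\in T$ with $\mathsf H(v,T)=0$. This vector spans $\mathcal N$, and we may take it to be $C^1$ in $W$. Differentiating $\mathsf H(v,v)=0$ gives

$$D^3F(v,v,\dot z)+D^2_{vv}\dot F=0.\tag{12}$$

The kernel of $\mathsf H$ restricted to $T_0$ is $\mathcal N\cap T_0$. If it is nonzero, it is spanned by $v$. In that case both $\pm v$ are feasible, and maximality gives $D^3F(v,v,v)=0$. So $D^3F(v,v,\cdot)$ always vanishes on this kernel, and hence equals $\mathsf H(u,\cdot)$ on $T_0$ for some $u\in T_0$. By (11) and (12), the two operators $D_v$ and $D^2_{vv}-D_u$ annihilate every $\dot F$.

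*Step 2: the weight can absorb only one condition.* If $\tau>0$, choose a nontrivial combination of the two operators that annihilates $\partial_\tau F$ at $z$. If $\tau\equiv0$, then $\dot\tau=0$, and we choose a first-order operator from Step 1.

After rescaling and renaming the vectors, we obtain for each $W\in\mathcal O$ an operator

$$\Lambda=D^2_{vv}+D_u,\qquad v,u\in\mathcal T,\qquad\|v\|^2+\|u\|=1,$$

such that

$$\Lambda(\partial_WF\cdot\dot W)=0\qquad\text{for every }\dot W.\tag{13}$$

Let $\Pi$ be the set of tuples $(\tau,z,v,u)$ with this normalization that meet two further conditions:

- $p$ and $q$ are not both point masses;
- if $\tau=0$, then $v=0$ and $q$ is not a point mass.

Our tuples lie in $\Pi$, because the maximum of $F$ is positive. Also, $\dim\Pi\le1+d+(2d-1)=3d$.

*Step 3: separating the output letters.* For a positive matrix $A=(a_{ij})$, put $Q=p^TAq$ and $Q_i=(Aq)_i$, and define

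$$f(z;A)=\sum_{i,j}p_iq_ja_{ij}\ln a_{ij}-\tau Q\ln Q-(1-\tau)\sum_ip_iQ_i\ln Q_i.$$

Then $F=\sum_yf(z;W_y)$, where $W_y$ is the matrix $(W(y|i,j))$. For a fixed tuple in $\Pi$, let $g(A)=\Lambda f(\cdot\,;A)$. The only restriction on $\dot W$ is $\sum_y\dot W_y=0$. So (13) says that

$$\nabla g(W_y)\text{ does not depend on }y.\tag{14}$$

*Step 4: $g$ is not affine for any tuple in $\Pi$.* Let $\mu_{ij}=\Lambda(p_iq_j)$. Up to a linear function of $A$,

$$\begin{aligned}g(A)={}&\sum_{i,j}\mu_{ij}a_{ij}\big[\ln a_{ij}-\tau\ln Q-(1-\tau)\ln Q_i\big]\\&-\tau\frac{(D_vQ)^2}{Q}-(1-\tau)\sum_ip_i\frac{(D_vQ_i)^2}{Q_i}.\end{aligned}\tag{15}$$

The constant $1$ and the logarithms of pairwise non-proportional linear forms are linearly independent over the rational functions. This follows by analytic continuation around the zero set of each form.

Suppose that $g$ is affine. Then the total coefficient of each distinct logarithm in (15) vanishes, and the second line is affine. Each term of the second line is concave in $A$, so each is affine.

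If $\tau>0$, this forces $D_vQ=cQ$ as linear forms in $A$, for some constant $c$. Writing $v=(v_1,v_2)$, this means $v_1q^T+pv_2^T=c\,pq^T$. Summing all entries gives $c=0$, and the row and column sums then give $v=0$. If $\tau=0$, then $v=0$ by the definition of $\Pi$.

Hence $u=(u_1,u_2)\ne0$ and $\mu=u_1q^T+pu_2^T\ne0$. There are two cases.

- If $q$ is not a point mass, then $Q$ and each $Q_i$ involve at least two entries of $A$. The coefficient of $\ln a_{ij}$ is $\mu_{ij}a_{ij}$, which is nonzero for some $i,j$.
- If $q$ is a point mass, then $p$ is not, and $\tau>0$. Each $Q_i$ is a single entry of $A$, while $Q$ is not. The coefficient of $\ln Q$ is $-\tau\sum_{i,j}\mu_{ij}a_{ij}\ne0$.

Both cases give a contradiction, so $g$ is not affine.

*Step 5: counting dimensions.* Fix a tuple in $\Pi$. The map $\nabla g$ is analytic and nonconstant on the positive matrices, so its level sets have codimension at least one.

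The first $|\mathcal Y|-1$ matrices $W_y$ are free coordinates on $\mathcal O$. Given the first of them, (14) confines each of the other $|\mathcal Y|-2$ to a level set of $\nabla g$. So the channels satisfying (14) have codimension at least $|\mathcal Y|-2$.

These sets form a definable family over $\Pi$. Their union has codimension at least $|\mathcal Y|-2-3d\ge1$, so it cannot contain $\mathcal O$. This contradicts Step 2. □

## Appendix D: Proof of Proposition 3

A *derivation* of $\mathbb F$ is an $\mathbb R$-linear map $\partial:\mathbb F\to\mathbb F$ that obeys the product rule. It need not obey the chain rule for $\exp$. We measure the failure by

$$\lambda_\partial(u)=e^{-u}\,\partial(e^u)-\partial u.$$

The map $\lambda_\partial$ is $\mathbb Q$-linear and vanishes on constants.

We use the following form of Ax's theorem ([18]; see [23, Fact 6.4] in the arXiv version). If $u_1,\dots,u_N\in\mathbb F$ are $\mathbb Q$-linearly independent modulo constants, then the differentials $e^{-u_i}d(e^{u_i})-du_i$ are linearly independent in $\Omega_{\mathbb F/\mathbb R}$. Derivations are the linear functionals on $\Omega_{\mathbb F/\mathbb R}$. So the values $\lambda_\partial(u_i)$ can be prescribed arbitrarily.

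The plan is to compute $\theta^T\partial R$ along an arc of boundary points in two ways: from the conic representation, and from the channel.

*Step 1: an arc.* Suppose that the proposition fails. For every $s>0$, there is then a pair $(\theta,z)$ within distance $s$ of $(\theta^\star,z^\star)$, with $z$ optimal, that violates (7) with $c=s$. In particular, $z\ne z^\star$.

Select these pairs definably, and reparametrize by $t=\|z-z^\star\|$. With $R(t)=r(z(t))$, we get

$$\|\theta(t)-\theta^\star\|\,\|R(t)-r(z^\star)\|=o(t^3).$$

The unit vector $(z(t)-z^\star)/t$ has a limit $v\in\mathcal T$. By l'Hôpital's rule, $z'(t)\to v$.

We next show that

$$\theta'(t)^TR'(t)=o(t).\tag{16}$$

Let $f\in\mathbb F$ tend to zero. Then $f'=O(1/t)$. If $f=O(t^N)$ for every $N$, l'Hôpital's rule gives the same for $f'$. Otherwise $\ln|f|/\ln t$ is bounded, and l'Hôpital's rule gives $f'=O(f/t)$. Applying this to $\theta_k-\theta_k^\star$ and $R_k-r_k(z^\star)$ proves (16).

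*Step 2: dual certificates.* Write $\mathcal C=\pi(\mathcal A\cap\mathcal K)$, and replace $\mathcal K$ by its smallest face containing $\mathcal A\cap\mathcal K$. Faces of semidefinite cones are isomorphic to semidefinite cones. Proper faces of $\mathcal E$ have dimension at most two and are isomorphic to orthants. So we may assume that $\mathcal A$ meets the interior of $\mathcal K$.

Conic duality [20] and (F3) now give definable $x(t)\in\mathcal A\cap\mathcal K$ and $\zeta(t)\in\mathcal K^*$ with $\pi x(t)=R(t)$ and

$$\langle\zeta(t),\tilde x\rangle=\theta(t)^T(R(t)-\pi\tilde x)\qquad\forall\tilde x\in\mathcal A.\tag{17}$$

Each factor of $\mathcal K$ contributes to $\langle\zeta(t),x(s)\rangle$ a nonnegative function of $s$ that vanishes at $s=t$. Hence $\theta^TR'=0$, and

$$\theta'^TR'=-\theta^TR''=\langle\zeta,x''\rangle.\tag{18}$$

Every factor contributes a nonnegative amount to the right side of (18).

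Let $\partial$ be any derivation. Since $\mathcal A$ is defined by linear equations with real coefficients, $\partial x$ satisfies the corresponding homogeneous equations. So (17) gives

$$-\theta^T\partial R=\langle\zeta,\partial x\rangle.\tag{19}$$

*Step 3: the contribution of each factor to (19).* Consider a semidefinite factor, with primal block $X$ and dual block $\Gamma$. We have $X\Gamma=\Gamma X=0$. Applying $\partial$ to $X\Gamma=0$ and multiplying on the left by $\Gamma$ gives $\Gamma(\partial X)\Gamma=0$. With $\Gamma^+$ the pseudoinverse,

$$\operatorname{tr}(\Gamma\,\partial X)=\operatorname{tr}\big(\Gamma^+\Gamma(\partial X)\Gamma\big)=0.$$

So this factor contributes nothing.

Now consider a factor $\mathcal E$, with primal block $(a,b,c)$ and dual block $(\zeta_1,\zeta_2,\zeta_3)$. We always have $\zeta_2,\zeta_3\ge0$. If $a=0$ then $c\ge0$, and if $\zeta_3=0$ then $\zeta_1\ge0$. In either of these cases, the products $\zeta_1a$, $\zeta_2b$, and $\zeta_3c$ are nonnegative and sum to zero. Each product then has a factor that is the zero germ, so the contribution is again zero.

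In the remaining case, $a>0$ and $\zeta_3>0$. Then $b>0$, and we put $u=\ln(b/a)$. The primal block minimizes the dual block over $\mathcal E$. The first-order conditions give

$$(a,b,c)=a\,(1,e^u,-u),\qquad(\zeta_1,\zeta_2,\zeta_3)=\zeta_3\,(u-1,e^{-u},1).$$

By the product rule, this factor contributes $\zeta_3a\,\lambda_\partial(u)$ to (19).

The same factor contributes $\zeta_3(t)a(s)(e^{\delta}-1-\delta)$ to $\langle\zeta(t),x(s)\rangle$, where $\delta=u(s)-u(t)$. So it contributes $\zeta_3a\,(u')^2$ to (18).

Index the factors of this last kind by $j$, and write $\alpha_j>0$ for their coefficients $\zeta_3a$. We have shown that

$$-\theta^T\partial R=\sum_j\alpha_j\lambda_\partial(u_j),\qquad\theta'^TR'\ge\sum_j\alpha_j(u_j')^2.\tag{20}$$

*Step 4: choosing the derivation.* Discard the polynomials $Q_y$ in (2) that vanish identically. The others are positive at $z^\star$. Let $U$ be the $\mathbb Q$-span of the constants, the germs $u_j$, and the germs $\ln Q_y(z(t))$.

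On the subspace of $U$ where $u'$ has a finite limit, define $\lambda(u)=\lim_{t\to0}u'(t)$. Extend $\lambda$ to a $\mathbb Q$-linear map $U\to\mathbb R$. By Ax's theorem, there is a derivation with $\lambda_\partial=\lambda$ on $U$.

If $\lambda(u_j)\ne0$, then $u_j'$ does not tend to zero, so $|u_j'|$ is eventually bounded away from zero. Hence $|\lambda(u_j)|\le C(u_j')^2$ for all $j$ and all small $t$, with a constant $C$. By (20) and (16),

$$|\theta^T\partial R|\le C\,\theta'^TR'=o(t).\tag{21}$$

*Step 5: the same quantity, computed from the channel.* With $\theta_0=0$,

$$\theta^Tr=\sum_{k=1}^K(\theta_k-\theta_{k-1})H(Y|X_1\dots X_{k-1})-\theta_KH(Y|X_1\dots X_K).$$

Apply $\partial$ to the entropies, using $\partial\ln Q=\partial Q/Q-\lambda(\ln Q)$. The terms given by the ordinary chain rule sum to $\nabla F_\theta(z)^T\partial z$. This is zero, because $z$ is an interior maximizer and $\mathbf 1_k^T\partial z=0$ for all $k$.

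For each term (2), what remains is

$$(\theta_k-\theta_{k-1})\,w\sum_yQ_y(z(t))\,\frac{D_vQ_y(z^\star)}{Q_y(z^\star)}=(\theta_k-\theta_{k-1})\,w\;t\sum_y\frac{(D_vQ_y(z^\star))^2}{Q_y(z^\star)}+o(t).$$

Here we used $\sum_yD_vQ_y=0$. All the leading terms are nonnegative. The one coming from $H(Y)$ is positive, since $\theta_1^\star>0$ and $z^\star$ is identifiable. Thus $\theta^T\partial R\ge c\,t$ for some $c>0$ and all small $t$. This contradicts (21). □

## Appendix E: Proof of Theorem 2

Let $\Pr(X_1=1)=(1+m)/2$ and $\Pr(X_2=1)=(1+s)/2$. Define

$$\eta(m)=\ln2-h\Big(\frac{1+m}2\Big)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)},\qquad\psi(s)=h\Big(\frac{1+s}4\Big)-\frac{1+s}2\ln2.$$

For the channel (8), we have $r_1=\ln2-\eta(m)$ and

$$r_2=\rho(m,s)\triangleq\frac{1-m}2\psi(s)+\frac{1+m}2\psi(-s).$$

Put $\beta=\frac14\ln\frac43$. Direct computation gives

$$\psi(\pm1)=0,\qquad\psi'(0)=-\beta,\qquad\psi''(s)=-\frac1{3+2s-s^2}.$$

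Write $\rho=\psi_e+m\psi_o$, where $\psi_e(s)=\frac12(\psi(s)+\psi(-s))$ and $\psi_o(s)=\frac12(\psi(-s)-\psi(s))$.

The even part satisfies $\psi_e''\le-1/(3-s^2)\le-1/3$. The odd part is concave on $[0,1]$, vanishes at both ends, and has slope $\beta$ at zero. So $|\psi_o(s)|\le\beta|s|$, and

$$\rho(m,s)\le\psi(0)-\frac{s^2}6+\beta|ms|.\tag{22}$$

The quadratic Taylor polynomial of $\rho$ at the origin is $\psi(0)-s^2/6+\beta ms$.

Take $\theta^\star=(3\beta^2,1)$. By (22) and $\eta(m)\ge m^2/2+m^4/12$,

$$F_{\theta^\star}(m,s)-F_{\theta^\star}(0,0)\le-\frac{(|s|-3\beta|m|)^2}6-\frac{\beta^2m^4}4.$$

So the uniform input is the unique maximizer. It is identifiable, because $m$ and $s$ can be recovered smoothly from $P_Y$.

The quadratic part of $F_{\theta^\star}$ at the origin is $-(s-3\beta m)^2/6$, which vanishes along $v=(1,3\beta)$. Finally, $Dr=0$ at the origin and $D^2r_1(v,v)=-1$. Case 2 of Corollary 1 applies. □

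## Appendix F: Proof of Theorem 3

*Step 1: a base channel.* For bits $a$ and $b$, define a random symbol $G(a,b)$ as follows.

- With probability $3/4$, it is $(\mathsf{mix},c)$, where $c$ equals $a$ or $b$ according to a hidden fair coin.
- With probability $1/4$, it is $(\mathsf{clean},b)$ if $a=0$, and an erasure if $a=1$.

Let $Y_2=G(X_1,X_2)$. Let $Y_3$ be $G(1-X_1,X_3)$ with probability $1/2$, and an erasure otherwise. All these random choices are independent.

The base channel $W^\star$ outputs $(X_1,Y_2,Y_3,X_4,\dots,X_K)$. It uses $(4\cdot3+3\cdot5)2^{K-3}=27\cdot2^{K-3}$ output letters. Any further letters get probability zero.

Parametrize $X_1$ by $m$ and the other inputs by $\xi=(s_2,\dots,s_K)$, as in Appendix E. Define

$$\phi(m,s)=\rho(m,s)+\frac{1-m}6(\ln2-\eta(s)).$$

Then

$$r_1=\ln2-\eta(m),\qquad r_2=\tfrac34\phi(m,s_2),\qquad r_3=\tfrac38\phi(-m,s_3),$$

and $r_k=\ln2-\eta(s_k)$ for $k\ge4$. Take $\theta^\star=(4\beta^2,\frac43,\frac83,4,5,\dots,K)$.

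By (22),

$$\phi(m,s)-\phi(m,0)\le\beta|ms|-\frac{(3-m)s^2}{12}\le\frac{3\beta^2m^2}{3-m}.$$

Also, $\phi(m,0)+\phi(-m,0)$ does not depend on $m$. Therefore

$$F_{\theta^\star}(m,\xi)-F_{\theta^\star}(0,0)\le\frac{18\beta^2m^2}{9-m^2}-4\beta^2\eta(m)\le-\frac{\beta^2m^4}{12}.\tag{23}$$

At $m=0$, the objective is strictly concave in $\xi$, with its maximum at $\xi=0$. So the uniform input is the unique maximizer. It is identifiable, as in Appendix E. The quadratic part of $F_{\theta^\star}$ there is

$$-\frac{(s_2-2\beta m)^2}4-\frac{(s_3+2\beta m)^2}4-\sum_{k\ge4}\frac{k\,s_k^2}2.\tag{24}$$

*Step 2: reduction to one variable.* The rates $r$ are jointly continuous in $(W,z)$. Near the uniform input, so are all their derivatives in $z$, even where $W$ has zeros. Indeed, each $Q_y$ in (2) is multilinear with nonnegative coefficients, so its derivatives there are $O(Q_y)$. The derivatives of $Q_y\ln Q_y$ are then $O(Q_y(1+|\ln Q_y|))$, which tends to zero with $Q_y$.

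By (24), the Hessian in $\xi$ is negative definite. So there are an interval $I$ and a ball $\Xi$, both centered at zero, with the following properties for all $(W,\theta)$ near $(W^\star,\theta^\star)$.

- Every global maximizer lies in $I\times\Xi$.
- The Hessian in $\xi$ is negative definite on $I\times\Xi$.
- For each $m\in I$, the maximum over $\Xi$ is attained at a unique interior point $\xi(m)$.

Put $g(m)=F_\theta(m,\xi(m))$. This function is smooth in $(m,\theta)$, and its derivatives are continuous in $W$.

At $(W^\star,\theta^\star)$, (24) gives $g'(0)=g''(0)=0$. Then (23) gives $g'''(0)=0$ and $g''''(0)<0$. After shrinking $I$ and the neighborhood, we have $g''''<0$ throughout.

*Step 3: the critical point persists.* Consider the equations $g'=g''=g'''=0$ in the unknowns $(\theta_3,\theta_1,m)$. By the envelope theorem, $\partial g/\partial\theta_k=r_k(m,\xi(m))$. At the base point, the Jacobian therefore has the columns

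$$\Big(\frac{\ln2}{16},\,*,\,*\Big)^T,\qquad(0,-1,0)^T,\qquad(0,0,g''''(0))^T,$$

and it is invertible. Apply the implicit function theorem with $W$ as a continuous parameter. For every $W$ near $W^\star$, it gives $\theta$ near $\theta^\star$ and $m_0$ near $0$ at which $g'=g''=g'''=0$.

Since $g''''<0$ on $I$, Taylor's theorem shows that $(m_0,\xi(m_0))$ is the unique global maximizer of $F_\theta$. It is identifiable, because identifiability is an open condition.

Let $v=(1,\xi'(m_0))$. Then $D^2F_\theta(v,v)=g''(m_0)=0$, while $Dr_3(v)$ is close to $(\ln2)/16\ne0$. Case 1 of Corollary 1 thus applies to every channel in a neighborhood of $W^\star$. That neighborhood contains a nonempty open set of positive channels. □
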